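\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\bb}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}
\title{Short proof of the semicircular criterion for community structure
in real-valued edge-weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Tokuda's criterion: an edge-weighted graph has no
community structure if and only if its weight matrix and the element-wise
exponential of that matrix, once normalized, both obey the semicircular law.
One implication is Wigner's theorem. We derive the other from an elementary
matrix inequality and Jensen's inequality, using neither random matrix theory
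nor independence of the weights. The proof also closes two gaps in the
original argument.
\end{abstract}

\section{Introduction}
Before dividing the nodes of a network into clusters, one would like to know
whether there are any clusters to find \cite{fortunato}. For binary graphs,
Bickel and Sarkar \cite{bickel} answer this question with an eigenvalue test.
Tokuda \cite{tokuda} proposed a test for real-valued weights, where cluster
blocks may differ in mean or in variance. It rests on
\cite[Theorem 2.1]{tokuda}, which characterizes the absence of community
structure by the semicircular law for two normalized matrices.

The only proof of this theorem that we know of is the original
one.\footnote{Our statement of the theorem and our comments on its proof refer
to the arXiv text of October 2016.}
It first shows that unequal block means produce a diverging eigenvalue. This
step uses the dual Weyl inequality, the Bai--Yin theorem and, for unequal
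variances, a splitting of the matrix and an augmentation by fresh random
blocks. It then uses the uniqueness theorem for moment generating functions to
find an exponential mapping that turns unequal variances into unequal means.

However, two points are left unsettled. First, finitely many diverging
eigenvalues are invisible in the limit of the empirical eigenvalue
distribution, so they do not contradict the semicircular law
(Example~\ref{ex}). Second, the argument finds a value of the tuning parameter
at which the law should fail, whereas the theorem requires failure at every
value.

The first point could be repaired with general results. One may remove the
block means by the rank inequality \cite[Theorem A.43]{bai}, and then apply
Zhu's limit theorem for variance profiles \cite[Theorem 3.2]{zhu} or Chin's
characterization of semicircular convergence \cite[Theorem 1.6]{chin}. Both
theorems rest on truncation and the moment method, and they give much more
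than is needed here.

In the present paper, we bound a single statistic, the truncated second moment
of the eigenvalues. Normalization divides by the total variance of the
weights, but only the variance \emph{within} blocks contributes to this
statistic. Hence it falls short of its semicircular value as soon as there is
any variance \emph{between} blocks. The plan of treating the means first and
reducing variances to means is Tokuda's. It is also well known that a low-rank
mean affects only outlying eigenvalues \cite{nadakuditi}, and thus adds to the
second moment without changing the bulk; see, for instance,
\cite[Section 6.4]{mohar}. Our contribution is to show that this effect gives
the whole criterion in a few lines.

Section~\ref{method} states the results. The proof of the theorem is
Appendix~\ref{mainproof}, which does not depend on the other appendices.

\section{Method}\label{method}
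We first recall the model of \cite{tokuda}. We then state the criterion and
the inequality on which our proof is based.

\subsection{Setting}\label{setting}
The nodes $1,\ldots,n$ are divided into clusters $c_1,\ldots,c_K$, where $K$
is fixed and $|c_k|/n\to r_k>0$. The edge-weight matrix $\bb W_n=(w_{i,j})$ is
symmetric with zero diagonal. Its elements above the diagonal are independent,
and
\[
 w_{i,j}\sim \mu_{k,l}+\sigma_{k,l}\,g
 \qquad (i\in c_k,\ j\in c_l,\ i\ne j).
\]
Here $g$ is a random variable with mean zero and variance one, and the
parameters $\mu_{k,l}\in\mathbb R$ and $\sigma_{k,l}\ge0$ are symmetric in
$k,l$ and do not depend on $n$. As in \cite{tokuda}, the case in which all
weights equal one constant is excluded. Communities are defined by differences
between block distributions, so \emph{no community structure}, or $K=1$, means
that all pairs $(\mu_{k,l},\sigma_{k,l})$ coincide.

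For $t\neq0$, the matrix $\Exp(\bb W_n)$ has off-diagonal elements
$e^{tw_{i,j}}$ and zero diagonal. Let $\bb X_n=(x_{i,j})$ be either $\bb W_n$
or $\Exp(\bb W_n)$. The overall mean and variance of its off-diagonal elements
are
\[
 m_n=\frac1{n(n-1)}\sum_{i\ne j}\E x_{i,j},\qquad
 s_n^2=\frac1{n(n-1)}\sum_{i\ne j}\E (x_{i,j}-m_n)^2 .
\]
The normalized matrix $T(\bb X_n)$ has zero diagonal and off-diagonal elements
\[
 \frac{x_{i,j}-m_n}{s_n\sqrt n},
\]
and we write $T_e(\bb W_n)=T(\Exp(\bb W_n))$.

Let $M(t)=\E e^{tg}$. The matrix $T_e(\bb W_n)$ is defined exactly when the
exponentiated weights have finite variances, that is, when
$M(2t\sigma_{k,l})<\infty$ for all $k,l$. We call such $t\neq0$
\emph{admissible}.

\subsection{Criterion for the statistical test}
We say that a sequence of symmetric $n\times n$ random matrices \emph{obeys
the semicircular law} if, almost surely, the empirical eigenvalue
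distributions converge weakly to the distribution with density
\[
 f_{sc}(\lambda)=\frac1{2\pi}\sqrt{4-\lambda^2},\qquad |\lambda|\le2 .
\]
This distribution has second moment one. We use Wigner's theorem in the
following form \cite[Theorem 2.4.2]{tao}, \cite[Theorem 2.9]{bai}: if
$\bb Z_n$ is symmetric with zero diagonal, and its elements above the diagonal
are independent with one fixed distribution of mean zero and variance one,
then $\bb Z_n/\sqrt n$ obeys the semicircular law.\footnote{The version in
\cite{bai} assumes no relation between the matrices for different $n$. It has
unit variances on the diagonal, but putting random signs there moves each
eigenvalue of $\bb Z_n/\sqrt n$ by at most $1/\sqrt n$.}

The next example shows that a diverging eigenvalue does not break the law,
whereas division by $s_n$ does (proof in Appendix~\ref{exproof}).

\begin{exmp}\label{ex}
Let $K=2$, $r_1=r_2=1/2$, $\mu_{1,1}=\mu_{2,2}=\delta>0$, $\mu_{1,2}=-\delta$,
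and all $\sigma_{k,l}=1$. Then $\bb W_n/\sqrt n$ obeys the semicircular law,
although its largest eigenvalue almost surely tends to $\infty$. For
$T(\bb W_n)$, the limit is instead the semicircular distribution shrunk by the
factor $1/\sqrt{1+\delta^2}$.
\end{exmp}

To measure this shrinkage in general, for a real symmetric matrix $\bb A$ with
eigenvalues $\lambda_1,\ldots,\lambda_n$ we put
\[
 \Phi(\bb A)=\frac1n\sum_{i=1}^n\min(\lambda_i^2,4).
\]
Let $\|\cdot\|^2$ denote the sum of the squared elements of a matrix. Our only
spectral tool is the inequality
\begin{equation}\label{key}
 n\,\Phi(\bb A)\le\|\bb A-\bb B\|^2+4\rank\bb B ,
\end{equation}
valid for every real $n\times n$ matrix $\bb B$. It is a form of the
Eckart--Young theorem \cite{eckart}, familiar from rank-penalized estimation
\cite{klopp}. We prove it directly and deduce the criterion from it (proof in
Appendix~\ref{mainproof}).

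\begin{theorem}[{\cite[Theorem 2.1]{tokuda}}]\label{main}
In the setting of Section~\ref{setting}, assume that $M$ is finite in a
neighborhood of zero. Then the two conditions below are equivalent.
\begin{itemize}
\item[] (C1) The graph has no community structure.
\item[] (C2) $T(\bb W_n)$ obeys the semicircular law, and so does
$T_e(\bb W_n)$ for some $t=t_0\neq0$.
\end{itemize}
Moreover, under (C1), every admissible $t_0$ works in (C2).
\end{theorem}

In applications, $m_n$ and $s_n$ are replaced by the sample mean and the
sample standard deviation. The effect of this replacement is set aside in
\cite{tokuda}. As a supplement to the theorem, we show that it is harmless,
even though $t_0$ then need not be admissible (proof in
Appendix~\ref{empproof}).

\begin{prop}\label{emp}
Suppose that the $\bb W_n$ are the leading principal submatrices of one
infinite matrix, with fixed cluster labels. Then Theorem~\ref{main} also holds
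for normalization by sample moments, with $t_0$ in (C2) ranging over all
nonzero real numbers.
\end{prop}

\section{Discussion}
We have reduced the criterion to the decomposition of variance into its
within-block and between-block parts. The proof treats all $K$ and all
patterns of variances at once, including zero variances. For the implication
from (C2) to (C1), the weights may be arbitrarily dependent, and convergence
in probability suffices in (C2).

The test in \cite{tokuda} is carried out with extreme eigenvalues, and their
divergence can also be seen directly. In the notation of
Appendix~\ref{mainproof}, community structure gives $m_{k,l}\ne m$ for some
block, either for $\bb X_n=\bb W_n$ or for $\bb X_n=\Exp(\bb W_n)$ with any
admissible $t$. Let $\bb e_k$ be the indicator vector of $c_k$, scaled to unit
length. Then $\bb e_k^\top T(\bb X_n)\bb e_l/\sqrt n$ has variance
$O(n^{-2})$, and its mean tends to
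$(m_{k,l}-m)\sqrt{r_kr_l/(v+d)}\neq0$. By Chebyshev's inequality and the
Borel--Cantelli lemma, the operator norm of $T(\bb X_n)$ almost surely
diverges. Thus community structure both shrinks the bulk and creates outliers.
The theorem concerns the first effect, and the test uses the second.

\newpage
\appendix
\begin{center}
{\bf\Large APPENDIX}
\end{center}

\section{Proof of Example~\ref{ex}}\label{exproof}
The rank inequality \cite[Theorem A.43]{bai} says that the empirical
eigenvalue distribution functions of symmetric $n\times n$ matrices $\bb A$
and $\bb B$ differ everywhere by at most $\rank(\bb A-\bb B)/n$. Hence a
limiting distribution is unchanged by adding a symmetric matrix of bounded
rank. It is clearly also unchanged by adding $o(1)\bb I$.

Let $\bb\xi$ be the vector equal to $1$ on $c_1$ and $-1$ on $c_2$. Then
$\bb W_n=\bb Z_n+\delta(\bb\xi\bb\xi^\top-\bb I)$ with $\bb Z_n$ as in
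Wigner's theorem, so $\bb W_n/\sqrt n$ obeys the semicircular law. The
variable $\bb\xi^\top\bb Z_n\bb\xi$ has mean zero and variance $2n(n-1)$, so
it is almost surely $o(n^2)$ by Chebyshev's inequality and the Borel--Cantelli
lemma. The largest eigenvalue of $\bb W_n/\sqrt n$ is therefore at least
$\bb\xi^\top\bb W_n\bb\xi/n^{3/2}=(\delta+o(1))\sqrt n$. Finally, with $\bb J$
the matrix of ones,
\[
 T(\bb W_n)=\frac{\bb W_n-m_n(\bb J-\bb I)}{s_n\sqrt n},
 \qquad m_n\to0,\quad s_n^2\to1+\delta^2,
\]
which gives the last assertion. \qed

\section{Proof of Theorem~\ref{main}}\label{mainproof}
Assume (C1). Every small $t_0\ne0$ is admissible. For any admissible $t_0$,
both $\sqrt n\,T(\bb W_n)$ and $\sqrt n\,T_e(\bb W_n)$ satisfy the hypotheses
of Wigner's theorem, so (C2) holds. The converse takes three steps.

\medskip\noindent\textbf{Step 1: proof of Eq.(\ref{key}).}
Let $\bb u_1,\ldots,\bb u_n$ be orthonormal with
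$\bb A\bb u_i=\lambda_i\bb u_i$. Let $\bb P$ be the orthogonal projection
whose kernel is the column space of $\bb B$. The numbers
$p_i=|\bb P\bb u_i|^2$ lie in $[0,1]$ and sum to $n-\rank\bb B$. Since
$\bb P\bb B=\bb 0$, we have $p_i\lambda_i^2=|\bb P(\bb A-\bb B)\bb u_i|^2$.
A minimum is at most a weighted average, so
\[
 \min(\lambda_i^2,4)\le p_i\lambda_i^2+4(1-p_i)
 \le|(\bb A-\bb B)\bb u_i|^2+4(1-p_i).
\]
Summing over $i$ gives Eq.(\ref{key}).

\medskip\noindent\textbf{Step 2: if $T(\bb X_n)$ obeys the semicircular law,
then all blocks of $\bb X_n$ have the same mean.}
Let $m_{k,l}$ and $v_{k,l}$ be the mean and the variance of $x_{i,j}$ in block
$(k,l)$, and put
\[
 m=\sum_{k,l}r_kr_l\,m_{k,l},\qquad
 v=\sum_{k,l}r_kr_l\,v_{k,l},\qquad
 d=\sum_{k,l}r_kr_l\,(m_{k,l}-m)^2 .
\]
Then $m_n\to m$ and $s_n^2\to v+d$. This limit is positive because the weights
are not all equal to one constant.

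Let $\bb B_n$ have elements $(m_{k,l}-m_n)/(s_n\sqrt n)$ for $i\in c_k$,
$j\in c_l$, the diagonal included. It has at most $K$ distinct rows, so
$\rank\bb B_n\le K$. The off-diagonal elements of $T(\bb X_n)-\bb B_n$ are
$(x_{i,j}-m_{k,l})/(s_n\sqrt n)$, with mean square $v_{k,l}/(ns_n^2)$. Its
diagonal elements are deterministic and $O(1/\sqrt n)$. Hence Eq.(\ref{key})
gives
\[
 \E\,\Phi(T(\bb X_n))\le\frac1n\E\|T(\bb X_n)-\bb B_n\|^2+\frac{4K}n
 \longrightarrow\frac{v}{v+d}.
\]
The function $\min(\lambda^2,4)$ is bounded and continuous, and it equals
$\lambda^2$ on $[-2,2]$. By the semicircular law and bounded convergence, the
left-hand side tends to $1$. Therefore $d=0$, that is, $m_{k,l}=m$ for all
$k,l$.

\medskip\noindent\textbf{Step 3: (C2) implies (C1).}
By Step 2 for $\bb W_n$, all $\mu_{k,l}$ equal one number $\mu$. The block
means of $\Exp(\bb W_n)$ are then $e^{t_0\mu}M(t_0\sigma_{k,l})$. By Step 2
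for this matrix, the finite numbers $M(t_0\sigma_{k,l})$ are all equal.
Suppose that the $\sigma_{k,l}$ take two values $0\le a<b$. Since $g$ is
nonconstant with mean zero, strict convexity of the exponential gives
$M(t_0b)>1$. By Jensen's inequality,
\[
 M(t_0a)=\E\big[(e^{t_0bg})^{a/b}\big]\le M(t_0b)^{a/b}<M(t_0b),
\]
a contradiction. So all $\sigma_{k,l}$ are equal as well, which is (C1). \qed

\section{Proof of Proposition~\ref{emp}}\label{empproof}
Let $\hat m_n$ and $\hat s_n^2$ be the sample mean and variance of the
$N=n(n-1)/2$ elements $x_{i,j}$ with $i<j$. We use the divisor $N$; the choice
does not affect any limit. Let $\hat T(\bb X_n)$ be the corresponding
normalized matrix, which is almost surely defined for all large $n$.

First, suppose that all blocks of $\bb X_n$ have finite variance. The strong
law of large numbers in each block gives $\hat m_n-m_n\to0$ and
$\hat s_n/s_n\to1$ almost surely. Since
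\[
 \hat T(\bb X_n)=\frac{s_n}{\hat s_n}\,T(\bb X_n)
 +\frac{m_n-\hat m_n}{\hat s_n\sqrt n}(\bb J-\bb I),
\]
the first paragraph of Appendix~\ref{exproof} shows that $\hat T(\bb X_n)$
obeys the semicircular law if and only if $T(\bb X_n)$ does.

Second, suppose that some block has infinite second moment. It remains to show
that $\hat T(\bb X_n)$ then fails to obey the law. The reason is that a single
element repeatedly dominates the sample variance. For identically distributed
variables this phenomenon is classical \cite{obrien}. We adapt the usual
truncated-mean argument (cf.\ \cite{erickson}) to several blocks.

Let $Y_{k,l}$ be distributed as $x_{i,j}^2$ in block $(k,l)$, and put
\[
 h(a)=\sum_{k,l}\E\min(Y_{k,l},a),\qquad p(a)=\sum_{k,l}P(Y_{k,l}>a).
\]
The function $h(a)/a$ is positive, continuous and nonincreasing, and it tends
to zero as $a\to\infty$. So for large integers $q$ we can choose
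$a_q\uparrow\infty$ with $a_q=4^qh(a_q)$. For $n=2^q$, Markov's inequality
gives
\begin{equation}\label{markov}
 P\Big(\sum_{i<j\le n}x_{i,j}^2\ge a_q\Big)
 =P\Big(\sum_{i<j\le n}\min(x_{i,j}^2,a_q)\ge a_q\Big)
 \le\frac{Nh(a_q)}{a_q}\le\frac12 .
\end{equation}
From $h(a_{q+1})-h(a_q)\le a_{q+1}p(a_q)$ we obtain
\[
 4^{q+1}p(a_q)\ge1-h(a_q)/h(a_{q+1}).
\]
The infinite product of the ratios $h(a_q)/h(a_{q+1})\in(0,1]$ is zero,
because $h(a_q)\to\infty$. Hence $\sum_q4^qp(a_q)=\infty$.

Let $D_q$ be the set of pairs with $2^{q-1}<i<j\le2^q$, and let
$\beta_q=\sum_{(i,j)\in D_q}P(x_{i,j}^2>a_q)$. Cluster $c_k$ has
$(r_k+o(1))2^{q-1}$ nodes in this range. So $\beta_q\ge c\,4^qp(a_q)$ for some
$c>0$ and all large $q$, and $\sum_q\beta_q=\infty$.

Let $E_q$ be the event that $x_{i,j}^2>a_q$ for some $(i,j)\in D_q$, while the
squares of the other elements above the diagonal of $\bb X_{2^q}$ sum to less
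than $a_q$. At most one pair can have this property, so independence and
Eq.(\ref{markov}) give $P(E_q)\ge\beta_q/2$. The sets $D_q$ are disjoint, so
for $q\ne q'$,
\[
 P(E_q\cap E_{q'})\le\beta_q\beta_{q'}\le4P(E_q)P(E_{q'}).
\]
The Kochen--Stone lemma \cite{kochen} states that, if $\sum_qP(E_q)=\infty$,
then
\[
 P(E_q\text{ infinitely often})\ge\limsup_{Q\to\infty}
 \frac{\big(\sum_{q\le Q}P(E_q)\big)^2}{\sum_{q,q'\le Q}P(E_q\cap E_{q'})}.
\]
In our case the right-hand side is at least $1/4$.

On $E_q$, let $x$ be the exceptional element and $n=2^q$. Then
$N(\hat m_n^2+\hat s_n^2)<2x^2$, so
\[
 \frac{(x-\hat m_n)^2}{N\hat s_n^2}\ge\frac12\Big(1-\sqrt{2/N}\Big)^2 .
\]
The left-hand side is the share of $\|\hat T(\bb X_n)\|^2=n-1$ carried by the
two elements that come from $x$. Let $\bb B$ consist of these two elements and
zeros elsewhere. It has rank two, so Eq.(\ref{key}) gives
$\Phi(\hat T(\bb X_n))\le1/2+o(1)$ on $E_q$. Thus, with probability at least
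$1/4$, $\Phi(\hat T(\bb X_n))$ does not tend to $1$, and the semicircular law
fails. \qed

\end{document}
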